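# An Ordered Configuration Model for the Line Planning Problem with Integrality Gap at Most ln Δ + 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer, Hoppmann, and Karbstein proved that their configuration model for line planning has a tighter LP relaxation than the standard model and implies the symmetric band and MIR inequalities. We strengthen this comparison to a guarantee for the whole network. For nonnegative costs and lines with at most Δ edges, a refined model of pseudo-polynomial size has integrality gap at most ln Δ + 4, for all frequencies and demands. Among relaxations that treat the edges one at a time, this is optimal up to an additive O(ln ln Δ). The original model can have gap $2^{n-1}$ on a single edge with $n$ lines. Our proof also gives a deterministic polynomial-time (ln Δ + 4)-approximation for covering integer programs with upper bounds and at most Δ nonzeros per column.

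**Keywords and phrases** line planning, extended formulations, integrality gap, covering integer programs

## 1 Introduction

A line plan fixes which lines of a public transport system run and how often. Integer programming models for this task, surveyed by Schöbel [16], ask for enough capacity on every edge of the network. The way these covering conditions are written determines the quality of the LP bound.

Borndörfer, Hoppmann, and Karbstein [2] express them through configurations, which count the lines running at each frequency. They show that the resulting relaxation is contained in the standard one. They also show that it implies the mixed integer rounding (MIR) inequalities and the symmetric members of the band inequalities of Stoer and Dahl [17]. Hoppmann [12] adds multicover inequalities and configurations for sets of edges. For a single knapsack constraint, Bazzi et al. [1] and Hojny and Roy [11] give extended formulations for further families of cover inequalities.

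Bounds on the integrality gap come from the theory of covering problems. Chvátal [7] proved that a set of size $d$ is charged at most $H(d)=1+\frac12+\dots+\frac1d$ times its LP cost in weighted set cover. For covering integer programs with upper bounds and at most Δ nonzeros per column, the knapsack cover inequalities of Carr et al. [4] lead to a ratio of $O(\log\Delta)$, see Kolliopoulos and Young [13]. Chen, Harris, and Srinivasan [6] obtain $\ln\Delta+O(\ln\ln\Delta)$. The best bound we know of is $\ln\Delta+\ln\ln\Delta+O(1)$, due to Chekuri and Quanrud [5].

In this paper we refine configurations so that they record which line receives which frequency. The model has pseudo-polynomial size, is at least as tight as that of [2], and implies all band inequalities. These facts follow from a standard construction. Our main result is that, for nonnegative costs, its integrality gap is at most $\ln\Delta+4$, where Δ is the largest number of edges of a line. Chvátal's bound also carries over line by line, with $H(d)+4$ in place of $H(d)$. The $\ln\ln\Delta$ term disappears because of a class of inequalities that combines bands with mixed integer rounding. We further show that the model of [2] can have an exponential gap, and that it admits rounding with loss $\ln\Delta+4$ if lines may be used repeatedly.

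## 2 Problem Description

We follow the notation of [2]. The network is a graph $G=(V,E)$, and $\mathcal L$ is a finite family of lines. A line $l$ is a path with $|l|\ge1$ edges, and different lines may use the same path. We write $\mathcal L(e)$ for the lines through $e$ and put $\Delta=\max_l|l|$. There is a set $\mathcal F$ of $k$ positive integer frequencies, and $\mathcal F_0=\mathcal F\cup\{0\}$. Every edge has a positive integer demand $F(e)$. Running $l$ at frequency $f$ costs $c_{l,f}\ge0$, with $c_{l,0}=0$.

We let line $l$ at frequency $f$ supply a capacity $w_{e,l}(f)\in\mathbb N_0$ to the edge $e\in l$, where $w_{e,l}$ is nondecreasing and $w_{e,l}(0)=0$. The *basic problem* studied in [2] is the case $w_{e,l}(f)=f$.

A *line plan* is a map $g:\mathcal L\to\mathcal F_0$. It *covers* $e$ if
$$\sum_{l\in\mathcal L(e)}w_{e,l}(g(l))\ge F(e),$$
and it is *feasible* if it covers every edge. We assume that a feasible plan exists and denote the least cost $\sum_l c_{l,g(l)}$ of such a plan by OPT.

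### 2.1 Standard Model and Configuration Model

All models minimize $c^Tx$ over binary variables $x_{l,f}$, $l\in\mathcal L$, $f\in\mathcal F$, with
$$\sum_{f\in\mathcal F}x_{l,f}\le1\qquad\forall l\in\mathcal L.\tag{1}$$
The next two are stated for the basic problem. The *standard model* (SLP) adds $\sum_{l\in\mathcal L(e)}\sum_f f\,x_{l,f}\ge F(e)$ for every edge.

Let $\mathcal Q(e)$ consist of the componentwise minimal vectors $q\in\mathbb N_0^{\mathcal F}$ with $\sum_f q_f\le|\mathcal L(e)|$ and $\sum_f fq_f\ge F(e)$. The *configuration model* (QLP) of [2] adds binary variables $y_{e,q}$ and the constraints
$$\sum_{q\in\mathcal Q(e)}y_{e,q}=1,\qquad \sum_{l\in\mathcal L(e)}x_{l,f}\ge\sum_{q\in\mathcal Q(e)}q_f\,y_{e,q}\qquad\forall e\in E,\ f\in\mathcal F.\tag{2}$$

### 2.2 Ordered Configuration Model

▶ **Definition 1.** An *ordered configuration* of $e$ is a map $\mathcal L(e)\to\mathcal F_0$ that covers $e$. The *edge polytope* $P_e$ is the convex hull of the incidence vectors of these maps in the variables $x_{l,f}$, $l\in\mathcal L(e)$, $f\in\mathcal F$.

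We represent ordered configurations as paths, using the usual passage from dynamic programs to flows [15]. Number the lines through $e$ as $l_1,\dots,l_n$. The acyclic digraph $D_e$ has nodes $(i,s)$ for $0\le i\le n$ and $0\le s\le F(e)$. For all $i\ge1$, all $s$, and all $f\in\mathcal F_0$, it has an arc with label $(l_i,f)$ from $(i-1,s)$ to
$$\big(i,\ \min\{F(e),\,s+w_{e,l_i}(f)\}\big).$$
The paths from $(0,0)$ to $(n,F(e))$ correspond to the ordered configurations.

The *ordered configuration model* (OLP) consists of (1) and, for every edge, a nonnegative unit flow $z^e$ between these two nodes such that
$$x_{l,f}=\sum_{\alpha\text{ labeled }(l,f)}z^e_\alpha\qquad\forall l\in\mathcal L(e),\ f\in\mathcal F.\tag{3}$$

An edge contributes $O(|\mathcal L(e)|\,k\,F(e))$ variables and constraints. The size of (QLP) is not polynomial in these quantities: if $\mathcal F=\{1,\dots,F(e)\}$ and $|\mathcal L(e)|=F(e)$, every partition of $F(e)$ gives a member of $\mathcal Q(e)$.

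## 3 Comparison of the Models

We write $\mathrm{P_{LP}}(\cdot)|_x$ for the projection of an LP relaxation onto the $x$-variables.

▶ **Lemma 2.** *A vector $x$ lies in $\mathrm{P_{LP}(OLP)}|_x$ if and only if its restriction to $\mathcal L(e)$ lies in $P_e$ for every edge $e$. For the basic problem,*
$$\mathrm{P_{LP}(OLP)}|_x\subseteq\mathrm{P_{LP}(QLP)}|_x\subseteq\mathrm{P_{LP}(SLP)}.$$

**Proof.** Unit flows in an acyclic digraph are exactly the convex combinations of paths, which gives the first claim. For the first inclusion, write the restriction of $x$ as a convex combination of ordered configurations. The frequency counts of each of them dominate some $q\in\mathcal Q(e)$. Adding its weight to $y_{e,q}$ yields (2). The second inclusion is Theorem 4 of [2]. ◀

The inclusion proved in [2] does not keep the LP value of (QLP) close to OPT.

▶ **Example 3.** Take the basic problem with one edge, lines $l_1,\dots,l_n$, frequencies $f_i=2^{i-1}$ for $1\le i\le n$, and demand $2^{n-1}$. For $i<n$, line $l_i$ is free at frequencies up to $f_i$. All other costs $c_{l,f}$, $f\in\mathcal F$, equal 1. The free options supply at most $2^{n-1}-1$, so $\mathrm{OPT}=1$. By Lemma 2 this is also the LP value of (OLP).

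For $i<n$, let $q^i$ use $f_i$ twice and each of $f_{i+1},\dots,f_{n-1}$ once. Let $q^n$ use $f_n$ once. These configurations need at most $n$ lines and meet the demand exactly, so they are minimal. Give $q^i$ the weight $2^{-i}$ for $i<n$, and give $q^n$ the weight $2^{1-n}$. For $j<n$, the frequency $f_j$ is then used
$$2\cdot2^{-j}+\sum_{i<j}2^{-i}=1$$
times. Hence $x_{l_j,f_j}=1$ for $j<n$ and $x_{l_n,f_n}=2^{1-n}$ satisfy (1) and (2). The integrality gap of (QLP) is at least $2^{n-1}$, although $\Delta=1$.

To state the main result, put
$$X_l(f)=\sum_{f'\ge f}x_{l,f'}\quad(f\in\mathcal F),\qquad c_l(x)=\sum_{f\in\mathcal F}c_{l,f}\,x_{l,f}.$$

▶ **Theorem 4.** *Let the costs be nonnegative and let $x\in\mathrm{P_{LP}(OLP)}|_x$.*

*(i) We have $\mathrm{OPT}\le(\ln\Delta+4)\,c^Tx$.*

*(ii) There is a random feasible line plan $g$, whose distribution does not depend on the costs, such that*
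$$\Pr[g(l)\ge f]\le\big(H(|l|)+4\big)X_l(f)\qquad\forall l\in\mathcal L,\ f\in\mathcal F.$$
*Consequently, $\mathrm{OPT}\le\sum_l\big(H(|l|)+4\big)c_l(x)$.*

The next two subsections provide the inequalities and the probability estimate behind this theorem. The proof follows in Section 3.3.

### 3.1 Band MIR Inequalities

A *valid band* of $e$ is a map $a:\mathcal L(e)\to\mathcal F_0$ whose *residual demand*
$$R=F(e)-\sum_{l\in\mathcal L(e)}w_{e,l}(a(l))$$
is positive. Its band inequality is $\sum_{l\in\mathcal L(e)}\sum_{f>a(l)}x_{l,f}\ge1$. For $0<\delta\le R/2$ and $z\ge0$ define
$$\varphi_{R,\delta}(z)=\frac{\min\{z,\delta\}+\min\{(z-R+\delta)^+,\delta\}}{2\delta}.$$
This function rises linearly from 0 to $\frac12$ on $[0,\delta]$ and is constant on $[\delta,R-\delta]$. It rises linearly to 1 on $[R-\delta,R]$ and equals 1 from then on.

▶ **Definition 5.** The *band MIR inequality* of $e$, $a$, and $\delta$ is
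$$\sum_{l\in\mathcal L(e)}\ \sum_{f>a(l)}\varphi_{R,\delta}\big(w_{e,l}(f)-w_{e,l}(a(l))\big)\,x_{l,f}\ge1.\tag{4}$$

Since $\varphi_{R,R/2}(z)=\min\{z,R\}/R$, the case $\delta=R/2$ is the knapsack cover inequality of [4], written for bands. For smaller $\delta$, inequality (4) arises from it by mixed integer rounding with divisor $R-\delta$. Shifting variables before rounding is a familiar device, see Marchand and Wolsey [14].

▶ **Lemma 6.** *If $z_1,\dots,z_n\ge0$ and $\sum_i z_i\ge R$, then $\sum_i\varphi_{R,\delta}(z_i)\ge1$.*

**Proof.** If two of the numbers are at least $\delta$, each contributes at least $\frac12$. If none is, the sum is at least $R/(2\delta)\ge1$.

Otherwise, say that only $z_1$ is at least $\delta$, and let $s$ be the sum of the others. These contribute $s/(2\delta)$. From $z_1\ge R-s$ we get
$$\varphi_{R,\delta}(z_1)\ge\frac12+\frac{(\delta-s)^+}{2\delta},$$
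so the total is at least 1. ◀

▶ **Proposition 7.** *The LP relaxation of (OLP) implies all band MIR inequalities, and hence the band inequalities of all valid bands.*

**Proof.** In an ordered configuration, the lines that exceed the band supply at least $R$ units of additional capacity. By Lemma 6, inequality (4) holds on $P_e$, and Lemma 2 applies. The band inequality follows because $\varphi_{R,\delta}\le1$. ◀

### 3.2 A Tail Bound

Suppose that independent nonnegative random variables satisfy $\sum_i\mathbb E\,\varphi_{R,R/2}(Y_i)\ge u$. Their sum can still be less than $R$ with probability close to $(1+u)\exp(-u)$. To see this, take a large $R$ and many variables that equal $R-1$ with small probability and vanish otherwise. Dance [8] gives sharp estimates in this setting. The factor $1+u$ is the source of the $\ln\ln\Delta$ term in the analysis of [5]. The other values of $\delta$ reduce it to a constant.

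▶ **Lemma 8.** *Let $R>0$, and let $Y_1,\dots,Y_n$ be independent nonnegative random variables with finitely many values. Let $v_1<\dots<v_s$ be the values in $(R/2,R)$ that they take. If*
$$\sum_i\mathbb E\,\varphi_{R,\delta}(Y_i)\ge u\qquad\text{for all }\delta\in\{R/2,\ R-v_1,\dots,R-v_s\},$$
*then $\Pr[\sum_iY_i<R]\le15\exp(-u)$.*

**Proof.** Put $\delta_h=R-v_h$ for $1\le h\le s$, and define
$$\psi_0(z)=\begin{cases}z/R,&z\le R/2,\\1,&z>R/2,\end{cases}\qquad
\psi_h(z)=\begin{cases}z/(2\delta_h),&z<\delta_h,\\1,&z\ge\delta_h.\end{cases}$$
Consider the nonnegative random variable
$$\Psi=4\prod_i\big(1-\psi_0(Y_i)\big)+2\sum_{h=1}^s\sum_{j=1}^n\mathbf 1[Y_j=v_h]\prod_{i\ne j}\big(1-\psi_h(Y_i)\big).\tag{5}$$

We claim that $\Psi\ge1$ whenever $\sum_iY_i<R$. If all $Y_i$ are at most $R/2$, then the inequality $1-z\ge4^{-z}$ on $[0,\frac12]$ shows that the first product is at least $\frac14$. Otherwise $Y_j=v_h$ for some $j$ and $h$, and the other variables sum to less than $\delta_h$. The corresponding product is then at least
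$$1-\sum_{i\ne j}\frac{Y_i}{2\delta_h}\ge\frac12.$$
This proves the claim, and it remains to bound $\mathbb E\Psi$.

We have $\psi_0\ge\varphi_{R,R/2}$. By independence and $1-p\le\exp(-p)$, the first term of (5) has expectation at most $4\exp(-u)$.

For the second term, let $m_h=\sum_j\Pr[Y_j=v_h]$ and $M_h=m_1+\dots+m_h$. We have $\psi_h\ge\varphi_{R,\delta_h}$ everywhere. The values $v_1,\dots,v_h$ lie in $[\delta_h,R-\delta_h]$, where the two functions differ by $\frac12$. Therefore
$$\sum_i\mathbb E\,\psi_h(Y_i)\ge u+M_h/2.$$
Leaving out the index $j$ lowers the left side by at most 1. The second term of (5) thus has expectation at most
$$2\exp(1-u)\sum_{h=1}^sm_h\exp(-M_h/2)\le2\exp(1-u)\int_0^\infty\exp(-z/2)\,dz=4\exp(1-u).$$
Finally, $4+4\exp(1)<15$. ◀

### 3.3 The Integrality Gap

Fix $x\in\mathrm{P_{LP}(OLP)}|_x$. Let $U_l$, $l\in\mathcal L$, be independent and uniform on $(0,1)$. For $t\ge0$ define two line plans by
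$$g_t(l)=\max\{f\in\mathcal F:tX_l(f)\ge U_l\},\qquad a_t(l)=\max\{f\in\mathcal F:tX_l(f)\ge1\},$$
where the maximum of the empty set is 0. Both are nondecreasing and right-continuous in $t$. The plan $a_t$ is deterministic, and $g_t\ge a_t$. For $f\in\mathcal F$ we have
$$\Pr[g_t(l)\ge f]\le tX_l(f),\qquad \Pr[g_t(l)=f]=t\,x_{l,f}\quad\text{if }f>a_t(l).\tag{6}$$
Let $g_t^l$ be the plan obtained from $g_t$ by lowering the frequency of line $l$ to $a_t(l)$.

▶ **Lemma 9.** *For $t\ge0$, $e\in E$, and $l\in\mathcal L(e)$,*
$$\Pr[g_t\text{ does not cover }e]\le15\exp(-t),\qquad\Pr[g^l_t\text{ does not cover }e]\le15\exp(1-t).$$

**Proof.** If $a_t$ covers $e$, both probabilities vanish. Otherwise $a_t$ restricts to a valid band of $e$ with some residual demand $R$. For $j\in\mathcal L(e)$ put
$$Y_j=w_{e,j}(g_t(j))-w_{e,j}(a_t(j)).$$
By (6) and Proposition 7, we have $\sum_j\mathbb E\,\varphi_{R,\delta}(Y_j)\ge t$ for all $\delta\in(0,R/2]$. Since $\varphi_{R,\delta}\le1$, the sum over $j\ne l$ is at least $t-1$. The two events in question are $\sum_jY_j<R$ and $\sum_{j\ne l}Y_j<R$, so Lemma 8 gives both bounds. ◀

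For part (i) of Theorem 4 we round once and repair the uncovered edges, as in [5]. For part (ii) each line follows the process $g_t$ until all of its edges are covered. This adapts the clock rounding for set cover of Buchbinder, Naor, and Schwartz [3].

**Proof of Theorem 4.** We may assume that $c_{l,f}$ is nondecreasing in $f$. Indeed, raising a frequency preserves feasibility. Replacing $c_{l,f}$ by $\min_{f'\ge f}c_{l,f'}$ therefore leaves OPT unchanged, and it does not increase $c_l(x)$. For nondecreasing costs, summation by parts shows that every random plan $g$ and every $\beta\ge0$ satisfy
$$\Pr[g(l)\ge f]\le\beta X_l(f)\ \ \forall f\in\mathcal F\quad\Longrightarrow\quad\mathbb E\,c_{l,g(l)}\le\beta\,c_l(x).\tag{7}$$

(i) By Lemma 2, every edge $e$ has an ordered configuration $b_e$ of cost $\kappa_e\le\sum_{l\in\mathcal L(e)}c_l(x)$. Hence $\sum_e\kappa_e\le\Delta\,c^Tx$.

Let $t=\ln(15\Delta)$. Give each line the largest of its frequencies in $g_t$ and in the configurations $b_e$ of the edges that $g_t$ does not cover. This plan is feasible. By (6), (7), and Lemma 9, its expected cost is at most
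$$t\,c^Tx+\frac1\Delta\sum_e\kappa_e\le(\ln\Delta+\ln15+1)\,c^Tx\le(\ln\Delta+4)\,c^Tx.$$

(ii) For large $t$, no frequency above $a_t(l)$ carries positive $x$-weight on any line $l$. Then $a_t$ covers every edge, since otherwise (4) would read $0\ge1$. So there is a first time $T_e$ at which $g_t$ covers $e$. Define
$$g(l)=g_{T(l)}(l),\qquad\text{where }T(l)=\max_{e\in l}T_e.$$
Every line $l$ through $e$ has $g(l)\ge g_{T_e}(l)$, so $g$ is feasible.

Fix a line $l$ and put $d=|l|$. For $e\in l$, let $T'_e$ be the first time at which $g^l_t$ covers $e$, and let $T'=\max_{e\in l}T'_e$. Then $T(l)\le T'$, and $T'$ is independent of $U_l$. It follows that
$$\Pr[g(l)\ge f]\le\Pr[U_l\le T'X_l(f)]\le X_l(f)\,\mathbb E\,T'.$$

Lemma 9 and $15<\exp(3)$ give $\Pr[T'_e>t]\le\exp(4-t)$. The events $T'_e\le t$ are decreasing in the independent variables $U_j$. By Harris' inequality [10], the probability of an intersection of such events is at least the product of their probabilities. Thus
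$$\Pr[T'\le t]\ge\big(1-\exp(4-t)\big)^d\qquad\text{for }t\ge4.$$
We conclude that
$$\mathbb E\,T'\le4+\int_0^\infty\Big(1-\big(1-\exp(-s)\big)^d\Big)\,ds=4+\int_0^1\frac{1-p^d}{1-p}\,dp=4+H(d).$$
The cost bound follows from (7). ◀

Lemma 8 also gives a guarantee for the configuration model itself. A *plan with repetitions* is a multiset of pairs $(l,f)$, in which costs and frequencies add up.

▶ **Theorem 10.** *In the basic problem with nonnegative costs, every $x\in\mathrm{P_{LP}(QLP)}|_x$ admits a feasible plan with repetitions of cost at most $(\ln\Delta+4)\,c^Tx$.*

**Proof.** Let $t=\ln(15\Delta)$ and $N=\lceil t\rceil$. Make $N$ copies of every line. Independently, give each copy of $l$ the frequency $f$ with probability $t\,x_{l,f}/N$, and frequency 0 with the remaining probability. By (2) and Lemma 6, the frequencies $Y_i$ of the copies through $e$ satisfy
$$\sum_i\mathbb E\,\varphi_{F(e),\delta}(Y_i)\ge t\sum_{q\in\mathcal Q(e)}y_{e,q}\sum_fq_f\,\varphi_{F(e),\delta}(f)\ge t$$
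for all $\delta\in(0,F(e)/2]$. By Lemma 8, the edge stays uncovered with probability at most $1/\Delta$.

Put $\gamma_f=\min_{l\in\mathcal L(e)}c_{l,f}$. By (2), some $q\in\mathcal Q(e)$ has
$$\sum_fq_f\gamma_f\le\sum_{l\in\mathcal L(e)}c_l(x).$$
If $e$ is uncovered, add $q_f$ copies of a line attaining $\gamma_f$ at frequency $f$, for each $f$. The expected total cost is at most $(t+1)\,c^Tx$. ◀

No such bound holds for (SLP), as Example 5 of [2] shows. Example 3 above shows that (QLP) needs the repetitions.

### 3.4 A Lower Bound

By Lemma 2, (OLP) is the tightest relaxation that can be built from inequalities valid for the individual edge polytopes. The usual random construction for set cover limits all such relaxations.

▶ **Proposition 11.** *For large Δ there are instances of the basic problem with lines of at most Δ edges on which (OLP) has integrality gap at least $\ln\Delta-4\ln\ln\Delta-O(1)$.*

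**Proof.** Let
$$d=\lfloor\Delta/2\rfloor,\qquad r=\lceil\ln^2d\rceil,\qquad N=r^2,\qquad\gamma=\ln(d/N)-1.$$
Take $d$ disjoint *main* edges. For all $i<j$, join the end of the $i$-th to the start of the $j$-th by a connecting edge, which carries a free line of its own. All demands are 1, and $\mathcal F=\{1\}$.

There are $N$ further lines, each of cost 1. Every main edge independently selects a uniformly random set of $r$ of them. A line visits the main edges that selected it in increasing order, and lines that are never selected are dropped. Assigning $1/r$ to these lines and 1 to the free lines gives a point of every edge polytope. The LP value is therefore at most $r$.

Let $s=\lfloor\gamma(r-1)\rfloor$. A fixed set of $s$ of the $N$ lines misses a given main edge with probability at least
$$\Big(1-\frac s{N-r}\Big)^r\ge\Big(1-\frac\gamma r\Big)^r\ge\exp(-\gamma-\gamma^2/r)\ge\frac Nd.$$
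It thus covers all main edges with probability at most $\exp(-N)$. There are at most $2^N$ such sets, so for some outcome none of them is a cover. Then $\mathrm{OPT}>\gamma(r-1)$, and the gap is at least $\gamma-1$. ◀

## 4 Algorithmic Results

The size of (OLP) is pseudo-polynomial. The rounding, however, uses only a few band MIR inequalities, and these can be generated when needed, as is done for knapsack cover inequalities in [4].

▶ **Theorem 12.** *For nonnegative rational costs and data encoded in binary, a feasible line plan of cost at most $(\ln\Delta+4)\,\mathrm{OPT}$ can be computed in deterministic polynomial time.*

**Proof.** Make the costs integral and, as before, nondecreasing in $f$. Fix a rational $t$ with $\ln(15\Delta)\le t\le\ln(15\Delta)+0.1$.

*The fractional point.* Call a vector $x\ge0$ with (1) *good* if it satisfies the following inequalities (4). For every edge not covered by $a_t$, take the band $a_t$ and the at most $k|\mathcal L|+1$ values of $\delta$ required in Lemma 8. This can be tested in polynomial time. A failed test returns a violated inequality of polynomial encoding length that is valid for all feasible plans.

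For an integer budget $B$, the ellipsoid method [9] therefore either meets a good $x$ with $c^Tx\le B$ or proves that $\mathrm{OPT}>B$. Binary search gives a good $x$ with $c^Tx\le\mathrm{OPT}$.

*The repairs.* For each edge, compute an ordered configuration $b_e$ whose cost $\kappa_e$ is within a factor 1.1 of the least possible. If the free options cover $e$, use them. Otherwise, guess the largest cost $c^*$ in a cheapest configuration and discard all dearer options. Round the costs down to multiples of $c^*/(10|\mathcal L(e)|)$, and maximize the capacity for each rounded total cost by dynamic programming. An optimal plan restricts to an ordered configuration of every edge, so $\sum_e\kappa_e\le1.1\,\Delta\,\mathrm{OPT}$.

*The rounding.* Let $\Psi_e$ be the expression (5) for the variables $Y_j$ in the proof of Lemma 9, with $\Psi_e=0$ if $a_t$ covers $e$. As $x$ is good, the proof of Lemma 8 gives $\mathbb E\Psi_e\le1/\Delta$. The repaired plan costs at most
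$$\Phi=\sum_lc_{l,g_t(l)}+\sum_e\kappa_e\Psi_e,$$
and
$$\mathbb E\,\Phi\le(t+1.1)\,\mathrm{OPT}\le(\ln\Delta+4)\,\mathrm{OPT}.$$
The function $\Phi$ is a sum of polynomially many products whose factors depend on distinct lines. Its conditional expectations can thus be computed exactly in polynomial time. Fix the values $g_t(l)$ one after another without increasing the conditional expectation, and repair the resulting plan. ◀

▶ **Corollary 13.** *Feasible covering integer programs*
$$\min\{c^Tx:\ Ax\ge b,\ 0\le x\le d,\ x\text{ integral}\}$$
*with nonnegative rational data and at most $\Delta\ge1$ nonzeros per column of $A$ have a deterministic polynomial-time $(\ln\Delta+4)$-approximation.*

**Proof.** Scale $A$ and $b$ to integers, round $d$ down, and delete rows with zero right-hand side and then zero columns. Replace $x_j$ by $O(\log(d_j+1))$ binary variables with multipliers $1,2,4,\dots$ and a remainder, so that their subset sums are exactly $0,\dots,d_j$. Every column still has at most Δ nonzeros.

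The proof of Theorem 12 does not use that lines are paths. Apply it with the rows as edges, the column supports as lines, $\mathcal F=\{1\}$, and the matrix entries as capacities $w_{e,l}(1)$. ◀

Already for set cover, a ratio of $\ln\Delta-C\ln\ln\Delta$ is NP-hard to achieve for some constant $C$ and all large Δ, see Trevisan [18]. The second-order term between this bound and Corollary 13 remains open.

## References

1. A. Bazzi, S. Fiorini, S. Huang, and O. Svensson. Small extended formulation for knapsack cover inequalities from monotone circuits. In *Proc. SODA*, pages 2326–2341, 2017.
2. R. Borndörfer, H. Hoppmann, and M. Karbstein. A configuration model for the line planning problem. In *Proc. ATMOS*, OASIcs 33, pages 68–79, 2013.
3. N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proc. STOC*, 2013.
4. R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, pages 106–115, 2000.
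5. C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *Proc. SODA*, 2019.
6. A. Chen, D. G. Harris, and A. Srinivasan. Partial resampling to approximate covering integer programs. *Random Structures & Algorithms*, 58, 2021.
7. V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4:233–235, 1979.
8. C. R. Dance. An inequality for the sum of independent bounded random variables. *Journal of Theoretical Probability*, 27, 2014.
9. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
10. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56:13–20, 1960.
11. C. Hojny and C. Roy. Computational aspects of lifted cover inequalities for knapsacks with few different weights. arXiv:2412.14919, 2024.
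12. H. Hoppmann. An extended formulation for the line planning problem. In *Operations Research Proceedings 2015*, pages 11–17, 2016.
13. S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71:495–505, 2005.
14. H. Marchand and L. A. Wolsey. Aggregation and mixed integer rounding to solve MIPs. *Operations Research*, 49:363–371, 2001.
15. R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.
16. A. Schöbel. Line planning in public transportation: models and methods. *OR Spectrum*, 34:491–510, 2012.
17. M. Stoer and G. Dahl. A polyhedral approach to multicommodity survivable network design. *Numerische Mathematik*, 68:149–167, 1994.
18. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC*, 2001.
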